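# Below the Bell Number: A Warm-Started Best-Response Algorithm for Single-Path Routing with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the routing of demands of arbitrary sizes on single paths, when each demand has at most $r\ge2$ candidate paths and latencies are polynomials of fixed degree $d\ge1$ with non-negative coefficients. The penalized best-response algorithm of Brun, Prabhu and Vallet has approximation ratio $(2^{1/(d+1)}-1)^{-(d+1)}$. The best general ratio known is the Bell number $B_{d+1}$. Let $B_p(n)=\mathbb E[\mathrm{Bin}(n,1/n)^p]$. We prove that one round of the same dynamics, started from a suitable mixed profile, achieves ratio $(1+\varepsilon)B_{d+1}(r+1)$ in deterministic polynomial time. For small $\varepsilon$ this is below the Bell number. The constant improves to $B_{d+1}(r)$ if $d=1$, if $r$ is large enough given $d$, or if $d$ is large enough given $r$. In these three cases it is exactly the integrality gap of the configuration linear program.

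**Keywords:** best response; single-path routing; approximation algorithm; integrality gap; binomial moments

## 1 Introduction

In single-path routing, each traffic demand must be assigned one path so that the total delay in the network is as small as possible. In traffic engineering, the path is often taken from a short precomputed list. This paper asks how the length $r$ of the lists affects the approximation ratio, for polynomial latencies of degree $d$ with non-negative coefficients.

Brun, Prabhu and Vallet [3] treat the demands as players who pay for their own delay and for the delay they cause to others. Best responses then converge to a Nash equilibrium. Their main theorem bounds its cost by $(2^{1/(d+1)}-1)^{-(d+1)}$ times the optimum, and the bound is tight already for $r=2$. Their non-linear experiments use $r=2$, $4$ and $6$.

Linear programming gives a better ratio. Makarychev and Sviridenko [9] round a configuration LP and obtain $(1+\varepsilon)B_{d+1}$, where the Bell number $B_p$ is the $p$-th moment of a Poisson variable of mean one. The same factor can be enforced by taxes [2, 4, 10]. Paccagnan and Gairing [10] show that every smaller constant is NP-hard to achieve in congestion games with unrestricted strategy sets (see also [4]). Any improvement must therefore depend on a further parameter. The only earlier bound in terms of $r$ that we know is the folklore ratio $r^{d+1}$, obtained by sending each demand on its most used path in an optimal multi-path routing.

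We keep the game of [3] and change its starting point. We solve a compact linear program, subtract a fixed threshold from all path fractions, and renormalize. This replaces the Poisson moment by the binomial moment $B_{d+1}(r+1)$, for all $d\ge1$ and $r\ge2$. For cubic latencies and two paths, the constants $780.28$ of [3] and $15$ of [9] become $7$. The result also applies when all simple paths are allowed, with $r$ equal to the number of links.

The configuration LP has integrality gap at least $B_{d+1}(r)$. We attain this value when $d=1$, and when either parameter is large enough given the other. In the remaining cases we only locate the gap between $B_{d+1}(r)$ and $B_{d+1}(r+1)$. Our guarantees concern the equilibrium that the algorithm reaches, since the worst equilibrium of the game is unchanged.

Several ingredients are classical. Distorting a fractional solution before rounding it is a device used by Goemans and Williamson [5]. Our first round is the method of conditional expectations [11]. Binomial refinements of Poisson ratios are known for coverage problems [1, 5], and the equalization of Bernoulli trials goes back to Hoeffding [8]. The new ingredient is the moment inequality of Proposition 6.

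Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives its convergence, its guarantees and the lower bounds. Section 5 concludes, and Appendix A proves the main theorem.

## 2 Problem Statement

We use the model of [3]. Each link $e\in E$ of a directed network has latency $\ell_e(y)=\sum_{j=0}^d a_{e,j}y^j$, with rational $a_{e,j}\ge0$. The degree $d\ge1$ is fixed, and we write $p=d+1$.

Demand $k\in\{1,\dots,K\}$ has a positive integer size $\lambda_k$ and a non-empty set $\Pi_k$ of candidate paths. A routing $\boldsymbol\pi=(\pi_k)_k$ puts traffic $y_e=\sum_{k:e\in\pi_k}\lambda_k$ on link $e$. The problem is to

$$\text{minimize } F(\boldsymbol\pi)=\sum_{e\in E}y_e\,\ell_e(y_e)\quad\text{subject to }\pi_k\in\Pi_k\text{ for all }k.\tag{OPT}$$

We denote an optimal routing by $\boldsymbol\pi^*$. Let $r\ge2$ be an integer such that, for each $k$, either $\Pi_k$ is a list of at most $r$ paths, or $\Pi_k$ consists of all simple paths between the endpoints of $k$ and $|E|\le r$.

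With $S(p,i)$ the Stirling numbers of the second kind, put

$$B_p(n)=\mathbb E[\mathrm{Bin}(n,1/n)^p]=\sum_{i=1}^{\min(p,n)}S(p,i)\prod_{j<i}\Big(1-\frac jn\Big).\tag{1}$$

This quantity increases with $n$ to $B_p=\sum_iS(p,i)$. The term $i=2$ shows that $B_p(n)\le B_p-1/n$.

## 3 Best-response algorithm

Let $y_e^{-i}$ be the traffic on $e$ due to the players other than $i$. The penalized cost of [3] is

$$c_i(\pi,\boldsymbol\pi_{-i})=\sum_{e\in\pi}\big[(y_e^{-i}+\lambda_i)\,\ell_e(y_e^{-i}+\lambda_i)-y_e^{-i}\,\ell_e(y_e^{-i})\big].$$

It differs from $F(\pi,\boldsymbol\pi_{-i})$ by a term independent of $\pi$ [3, Lemma 1].

The starting point comes from a relaxation. For an integer $q\ge1$ and a real $h\ge0$, define

$$\psi_{q,h}(y)=q\int_0^y\max(s,h)^{q-1}\,ds,\qquad J_q(x,h)=\sum_kx_k\,\psi_{q,h}(\lambda_k)-(q-1)h^q .$$

The function $\psi_{q,h}$ is convex and vanishes at $0$, so it is superadditive. Moreover, $\psi_{q,h}(y)-(q-1)h^q$ equals $y^q$ for $y\ge h$, and is the tangent to $y^q$ at $h$ for $y<h$. Hence

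$$J_q(x,h)\le\Big(\sum_kx_k\lambda_k\Big)^q\qquad\text{for }x\in\{0,1\}^K.\tag{2}$$

Given $\varepsilon\in(0,1]$, take a rational $\eta=\Theta(\varepsilon/p)$ with $(1+\eta)^p\le1+\varepsilon$. Let $H$ consist of $0$ and the powers of $1+\eta$ in $[1,\sum_k\lambda_k]$. For probability vectors $(x_{k,\pi})_{\pi\in\Pi_k}$, write $x_{k,e}=\sum_{\pi\ni e}x_{k,\pi}$ and $x_e=(x_{k,e})_k$. The relaxation is

$$\text{minimize }\sum_e\Phi_e\quad\text{subject to }\ \Phi_e\ge\sum_{j=0}^da_{e,j}\,J_{j+1}(x_e,h)\quad(e\in E,\ h\in H).\tag{LP}$$

Let $L$ be its value. If all simple paths are allowed, we use unit flows as variables, discard cycles, and decompose each flow into at most $|E|$ paths. Thus we obtain in polynomial time an optimal solution in which each demand uses at most $r$ paths.

In the *configuration LP* of [9], each link instead chooses a random set of demands with marginals $x_e$ and pays its expected cost. Since $J_q$ is affine in $x$, (2) shows that the value of that program lies between $L$ and $F(\boldsymbol\pi^*)$.

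**Example 1.** Suppose that $n$ unit demands each put a fraction $1/n$ on a link of latency $y^d$. Both relaxations charge $1$ for the link, while independent rounding costs $B_p(n)$ on average. Here $n$ may be much larger than $r$, because a path can carry a very small fraction.

We therefore reduce the small fractions. For a parameter $\sigma>0$, put $T=1+r\sigma$ and

$$\hat x_{k,\pi}=\frac{(Tx_{k,\pi}-\sigma)^+}{\sum_{\pi'}(Tx_{k,\pi'}-\sigma)^+}.\tag{3}$$

The denominator is at least $T-r\sigma=1$. So the probability $g_{k,e}=\sum_{\pi\ni e}\hat x_{k,\pi}$ satisfies

$$g_{k,e}+\sigma\le T\,x_{k,e}\qquad\text{whenever }g_{k,e}>0.\tag{4}$$

**Algorithm 1** (warm-started penalized best response)

1. Solve (LP), and give the players the independent mixed strategies (3).
2. For $i=1,\dots,K$, replace the strategy of player $i$ by a path minimizing $\mathbb E\,c_i(\pi,\boldsymbol\pi_{-i})$ against the current strategies of the others.
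3. While some player can strictly decrease $c_i$, let it play a best response.

## 4 Properties of the warm-started algorithm

We first show that the warm start preserves convergence. We then state the main theorem and the corresponding lower bounds.

### 4.1 Convergence of the algorithm

**Proposition 1.** *Steps 1 and 2 are deterministic and take time polynomial in the input size and $1/\varepsilon$. Step 3 reaches a Nash equilibrium after finitely many moves. From the end of Step 2 on, the routing costs at most $\mathbb E_{\hat x}F$.*

*Proof.* A move in Step 2 is a shortest-path computation with non-negative lengths. These depend only on the first $d$ moments of the sums of independent variables $y_e^{-i}$, which can be computed by adding one summand at a time.

A best path is at least as good as any mixture of paths, and $c_i-F$ does not depend on the choice of player $i$. So $\mathbb EF$ never increases in Step 2, which ends with a pure profile. As in [3], each move of Step 3 strictly decreases $F$, which takes finitely many values. □

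We claim no polynomial bound for Step 3, but it can be stopped at any time.

### 4.2 Performance guarantees for polynomial link latency functions

**Theorem 2.** *Let $d\ge1$ and $r\ge2$. There is a rational $\sigma>0$, depending only on $d$ and $r$, with the following property. On every instance of Section 2, each routing $\boldsymbol\pi$ held by Algorithm 1 from the end of Step 2 on satisfies*

$$F(\boldsymbol\pi)\le(1+\varepsilon)\rho\,L\le(1+\varepsilon)\rho\,F(\boldsymbol\pi^*),\qquad\text{where }\rho=B_{d+1}(r+1).$$

*Moreover, there are functions $r_0$ and $d_0$ such that the same statement holds with $\rho=B_{d+1}(r)$ if* (i) $d=1$, (ii) $r\ge r_0(d)$, *or* (iii) $d\ge d_0(r)$.

*Proof.* See Appendix A. □

The proof does not give explicit values of $r_0$ and $d_0$. The algorithm does not need them: the proof supplies at most four values of $\sigma$, each computable in polynomial time, and one can try them all.

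The next result shows that no analysis against either relaxation can give a constant below $B_{d+1}(r)$.

**Proposition 3.** *With $r$ candidate paths per demand, the integrality gaps of* (LP) *and of the configuration LP are at least $B_{d+1}(r)$, even for unit demands.*

*Proof.* We associate an instance with any hypergraph. Each vertex is a unit demand. Each hyperedge $A$ and color $c\in\{1,\dots,r\}$ give a link $e_{A,c}$ of latency $y^d$. The $c$-th path of demand $k$ traverses the links $e_{A,c}$ with $k\in A$, joined by private links of zero latency. Routings are then colorings of the vertices.

Take the complete $r$-uniform hypergraph on $K$ vertices. Give each path the fraction $1/r$, and let $e_{A,c}$ choose one uniformly random vertex of $A$. The configuration LP pays $1$ for each of these links.

Now consider a coloring with color frequencies $f_1,\dots,f_r$. Its average cost over these links is $\frac1r\sum_c\mathbb E[\mathrm{Bin}(r,f_c)^p]+o(1)$, uniformly as $K\to\infty$. The moment $\mathbb E[\mathrm{Bin}(r,f)^p]$ is a polynomial in $f$ with non-negative coefficients, hence convex. The average is therefore at least $B_p(r)-o(1)$. □

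**Corollary 4.** *Every instance of Section 2 can be approximated in polynomial time within $B_{d+1}-1/(2r+2)$. In cases* (i)–(iii)*, the integrality gap of the configuration LP is exactly $B_{d+1}(r)$. For fixed $r$ and $d\to\infty$, this is asymptotic to $r^{d+1-r}$.*

*Proof.* For the first claim take $\varepsilon=1/((2r+2)B_p)$, noting that $r$ can be taken no larger than the input size. The second combines Theorem 2 and Proposition 3. For the third, the outcome $r$ dominates the binomial moment. □

Table 1 compares the guarantees for the list lengths used in [3].

*Table 1: Approximation ratios, rounded and without the factor $1+\varepsilon$. The lower bound of Proposition 3 is in parentheses.*

| $d$ | Penalized BR [3] | Bell number [9] | Theorem 2, $r=2$ | Theorem 2, $r=4$ | Theorem 2, $r=6$ |
|---|---|---|---|---|---|
| 1 | 5.83 | 2 | 1.5 (1.5) | 1.75 (1.75) | 1.83 (1.83) |
| 2 | 56.95 | 5 | 3.22 (2.5) | 3.88 (3.63) | 4.18 (4.06) |
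| 3 | 780.28 | 15 | 7 (4.5) | 9.67 (8.59) | 11.02 (10.44) |

**Remark 1.** For $d\ge2$, the choice $\sigma=2(d-1)/r$ gives the conclusion of Theorem 2 with some $\rho<2r^d$ (see Appendix A). Together with case (i), this shows that the folklore ratio $r^{d+1}$ is also improved for every $d$ and $r$.

For large degrees, the base $r$ of the exponential is optimal among all polynomial-time algorithms, unless P = NP.

**Proposition 5.** *For every $r\ge2$, every $\varepsilon\in(0,1)$ and all sufficiently large $d$, it is NP-hard to approximate* (OPT) *with lists of $r$ paths within $(r-\varepsilon)^{d+1}$.*

*Proof.* Guruswami and Lee [6] prove that for all $Q,r\ge2$ there is $\xi>0$ such that it is NP-hard to distinguish the following cases for a $Qr$-uniform hypergraph:

- some $r$-coloring gives every hyperedge at least $Q-1$ vertices of each color;
- every vertex set of measure at least $1/r$ contains a fraction at least $\xi$ of the hyperedges.

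Apply the construction of Proposition 3. In the first case, some routing has average cost at most $r(Q+r-1)^p$ per hyperedge. In the second, the largest color class forces an average of at least $\xi(Qr)^p$. Choose $Q$ with $Qr/(Q+r-1)>r-\varepsilon$, and then take $p$ large. □

## 5 Conclusion

For polynomial latencies with non-negative coefficients and $r$ candidate paths, a thresholded warm start takes penalized best response below the Bell number in one round. Two questions remain open. The first is whether the integrality gap equals $B_{d+1}(r)$ for all $d$ and $r$. The second is how much stronger relaxations, such as semidefinite ones, can gain. We have not evaluated the algorithm experimentally.

## A Proof of Theorem 2

We first treat one link with a monomial cost, and then pass to networks with polynomial latencies. Three technical lemmas are proved at the end.

An *item* is a triple $(g,u,z)$ with $g\ge0$, $0<u\le1$ and $z\ge0$. It is *full* if $u=1$, and *light* otherwise. A finite family of items has *volume* $\sum_ju_j(g_j+\sigma)$. Its *price* and its *moment* of order $q$ are

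$$C_q=\sum_ju_j(g_j+\sigma)z_j^q,\qquad \Gamma_q=q!\,[t^q]\prod_j\big(1+g_j(e^{u_jz_jt}-1)\big).$$

We abbreviate $C=C_p$ and $\Gamma=\Gamma_p$. If all $g_j\le1$, then $\Gamma_q=\mathbb E(\sum_ju_jz_jX_j)^q$, where the $X_j$ are independent Bernoulli variables with means $g_j$.

Intermediate families may have $g_j>1$. In all cases $\Gamma$ is a polynomial with non-negative coefficients in the item moments $g_j(u_jz_j)^a$, $1\le a\le p$. It is also an affine function, with non-negative coefficients, of the moments of any subfamily.

A family is *admissible* if its volume is $T=1+r\sigma$, all $g_j\le1$, and every light item has the smallest value of $z$ in the family.

**Proposition 6.** *In each case of Theorem 2 and Remark 1, $\sigma$ can be chosen so that every admissible family satisfies*

$$\Gamma\le\rho\,C/T.\tag{5}$$

*Proof.* **Reduction.** Vary the parameters $u_j\in[0,1]$ of the light items while keeping the volume fixed. The price does not change, and $\Gamma$ is convex in these parameters. Its maximum is therefore attained at a vertex, where at most one $u_j$ lies in $(0,1)$. Delete the items with $u_j=0$, and apply Lemma 1 to the full items.

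It thus suffices to prove (5) for *reduced* families of volume $T$. These consist of $n$ copies of a full item $(g,1,z)$ and at most one light item $(\gamma,u,z_0)$, with $\gamma\le1$ and $z_0\le z$. Since $1+\sigma<T$, we have $n\ge1$.

**The general bound.** Take $\sigma$ from Lemma 2 with $N=r+1$. Replace the light item, if there is one, by the full item $(u\gamma,1,z_0)$. None of its moments decreases. The volume becomes at most $T+\sigma=1+N\sigma$. Since $C\ge Tz_0^p$, the price becomes at most $C+\sigma z_0^p\le C(T+\sigma)/T$. Lemma 2 now gives $\Gamma\le B_p(r+1)\,C/T$.

**Case (i).** Take $\sigma=1/(r(3r-2))$ and $\rho=2-1/r$. Put $x(g)=(g+\sigma)/T$, an affine function of slope $(3r-2)/(3r-1)$. An admissible family has $\sum_ju_jx(g_j)=1$. The Cauchy–Schwarz inequality and $u_j\le1$ give

$$\Gamma=\Big(\sum_ju_jz_jg_j\Big)^2+\sum_ju_j^2z_j^2g_j(1-g_j)\le\sum_ju_jz_j^2\Big(\frac{g_j^2}{x(g_j)}+g_j(1-g_j)\Big).$$

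It remains to show that $P(g)=\rho\,x(g)^2-g^2-g(1-g)x(g)$ is non-negative for $g\ge0$. Substitution gives $P(1/r)=P'(1/r)=0$. The cubic $P$ has positive leading and constant coefficients, so its third root is negative. The claim follows.

**Case (ii).** Fix $p$, take $\sigma$ from Lemma 2 with $N=r$, and let $\rho=B_p(r)$. Then $\sigma=O(r^{-2})$, so $T\to1$ and $\rho\to B_p$ as $r\to\infty$. Suppose that a reduced family violates (5) for infinitely many $r$. By Lemma 2 it has a light item. Put $m_0=u\gamma$ and $b_0=u(\gamma+\sigma)$.

We first show that the full items are asymptotically Poisson. Scale so that $C=1$, and temporarily replace the light item by $(m_0,1,z_0)$. The $p$-th moment of the resulting family is at least $B_p-o(1)$, and it equals

$$\sum_{\mathcal P}\ \sum_{(j_b)\text{ distinct}}\ \prod_{b\in\mathcal P}g_{j_b}z_{j_b}^{|b|},$$

where $\mathcal P$ ranges over the $B_p$ partitions of $\{1,\dots,p\}$. We have $\sum_jg_j\le T$ and $\sum_jg_jz_j^p\le1$. By Hölder's inequality, $\eta_a=\sum_jg_jz_j^a\le1+o(1)$ for $1\le a\le p$. Each partition thus contributes at most $1+o(1)$, and so each contribution tends to $1$.

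The partition into singletons contributes at most $\eta_1^{p-2}\big(\eta_1^2-\sum_j(g_jz_j)^2\big)$. Hence $\eta_1\to1$ and $\max_jg_jz_j\to0$, which gives $ngz\to1$. Together with $ng\le T$ and $ngz^p\le1$, this yields

$$z\to1,\qquad ng\to1,\qquad g\to0,\qquad b_0\le T-ng\to0.$$

Return to the reduced family and rescale so that $z=1$. The polynomial $f(s)=\mathbb E(s+\mathrm{Bin}(n,g))^p$ converges coefficientwise to $\mathbb E(s+\mathrm{Poi}(1))^p=\sum_{a=0}^p\varphi_as^a$. All $\varphi_a$ are positive, and

$$\sum_aa\varphi_a=p\,\mathbb E(1+\mathrm{Poi}(1))^{p-1}=pB_p,\qquad \Gamma=f(0)+m_0\,\frac{f(uz_0)-f(0)}u.$$

Pass to a subsequence along which $(u,z_0,m_0/b_0)\to(u_*,z_*,\theta)\in[0,1]^3$. We consider two ways of removing the light item, both preserving the volume.

First, delete it and raise $g$ by $b_0/n$. The price increases by $b_0(1-z_0^p)$. The moment becomes $f(0)+b_0(D+o(1))$, where $D=\sum_{a\ge1}\varphi_a$ is the derivative of $\mathbb E[\mathrm{Poi}(m)^p]$ at $m=1$. So $\Gamma-\rho C/T$ changes by

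$$b_0\Big[\sum_{a=1}^p\varphi_a\Big(1-\frac ap(1-z_*^p)-\theta\,u_*^{a-1}z_*^a\Big)+o(1)\Big].$$

Every summand is non-negative by the weighted arithmetic–geometric mean inequality. The summands $a=1,2$ both vanish only if $u_*=z_*=\theta=1$. Outside that case, the new family still violates (5) for large $r$.

Second, suppose that $u_*=z_*=\theta=1$, so that $m_0/\sigma\to\infty$. Replace the light item by the full item $(m_0-(1-u)\sigma,\,1,\,z_0)$, which has the same volume and price. Its first moment decreases by $(1-u)\sigma z_0$. Each moment of order $a\ge2$ increases by at least $(1-u)(m_0-\sigma)z_0^a$. The coefficients of these moments in $\Gamma$ tend to $\varphi_a>0$, so $\Gamma$ increases for large $r$.

Either way, a family of full items of volume $T$ violates (5). This contradicts Lemma 2.

**Case (iii).** Fix $r$. Let $M(m)=\mathbb E[\mathrm{Bin}(r,m/r)^p]$, viewed as a polynomial in $m$. Put $\rho=M(1)$ and $D=M'(1)$, and define $\sigma$ by

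$$T=1+r\sigma=p\rho/D.$$

As $p\to\infty$, we have $\rho\sim r^{p-r}$ and $M(m)/\rho\to m^r$ coefficientwise. Hence $T\sim p/r$ and $\sigma\sim p/r^2$.

Suppose that a reduced family violates (5) for infinitely many $p$. Normalize $z=1$, and put $u=0$ if there is no light item. For large $p$ we have $\sigma>1$, so $n\le r$ and $C\ge T-(1+\sigma)\ge T/3$. Therefore

$$\rho/3\le\Gamma\le\max(1,g)^n\,(n+uz_0)^p.\tag{6}$$

Since $g\le T=O(p)$, this forces $n\in\{r-1,r\}$ for large $p$.

*Suppose that $n=r$.* Then $rg+u(\gamma+\sigma)=1$, so $g\le1$. Put

$$\lambda=uz_0,\qquad w=1+\lambda/r,\qquad m=(rg+\lambda\gamma)/w\in[0,1].$$

The vector $(1,\dots,1)$ is the average of the cyclic shifts of $(w,\dots,w,w-\lambda)$. Let $X_0$ be the Bernoulli variable of the light item. By convexity and symmetry,

$$\Gamma\le\mathbb E\Big(w\sum_{j=1}^{r-1}X_j+\big[(w-\lambda)X_r+\lambda X_0\big]\Big)^p.$$

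This is the moment of a sum of $r$ independent variables with values in $[0,w]$ and total mean $wm$. By convexity, it does not decrease if each is replaced by a $\{0,w\}$-valued variable of the same mean. Among sums of $r$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function [8]. Thus $\Gamma\le w^pM(m)$.

Jensen's inequality gives

$$\frac CT\ge\Big(\frac{r(g+\sigma)+\lambda(\gamma+\sigma)}T\Big)^p=w^p\Big(1+\frac{m-1}T\Big)^p.$$

A violation therefore implies $R_p(m)>1$, where $R_p(m)=M(m)\big/\big(\rho\,(1+(m-1)/T)^p\big)$. We have $R_p(1)=1$ and $R_p'(1)=D/\rho-p/T=0$. Also, $R_p$ converges to $(me^{1-m})^r$ in $C^2$ on bounded intervals. Lemma 3 gives a contradiction.

*Suppose that $n=r-1$.* Put $v=(1-u)\sigma\ge0$. The volume constraint reads $(r-1)g=1+v-u\gamma$. By (6),

$$1/3\le(r^r+o(1))\,(1+v)^{r-1}\,e^{-p(1-uz_0)/r}.$$

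We have $1-uz_0\ge\max(v/\sigma,\,1-z_0)$ and $p/\sigma\to r^2$. It follows first that $v$ is bounded, and then that $\zeta=p\log z_0\le0$ is bounded.

Regard $R_p=T\Gamma/(\rho C)$ as a function of $(v,\gamma,\zeta)$. Explicitly,

$$\Gamma=\sum_{i=0}^{r-1}\binom{r-1}ig^i(1-g)^{r-1-i}\big[\gamma(i+uz_0)^p+(1-\gamma)i^p\big],\qquad \frac CT=1-\frac{u(\gamma+\sigma)}T(1-e^\zeta).$$

After division by $\rho$, all terms of $\Gamma$ except $g^{r-1}\gamma(r-1+uz_0)^p$ are exponentially small, as are their first two derivatives. So $R_p$ converges in $C^2$ on bounded sets to

$$\big(r\bar g\,e^{1-r\bar g}\big)^{r-1}\,\big(r\gamma\,e^{1-r\gamma}\big)\,\frac{e^{\zeta/r}}{1-1/r+e^\zeta/r},\qquad\text{where }\bar g=\frac{1+v-\gamma}{r-1}.$$

For $\bar g,\gamma\ge0$, the three factors have unique non-degenerate maxima equal to $1$, at $\bar g=1/r$, $\gamma=1/r$ and $\zeta=0$. This is the point $(v,\gamma,\zeta)=(0,1/r,0)$.

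At this point all $r$ items coincide and $R_p=1$. By symmetry and homogeneity, $\Gamma$ has derivative $D$ in each probability $g_j$, and $p\rho/r$ in each weight $u_jz_j$. Consequently

$$\partial_\gamma R_p=\frac{D-D}\rho=0,\qquad\partial_vR_p=\frac{DT-p\rho}{r\sigma\rho}=0,\qquad\partial_\zeta R_p=\frac1r-\frac{1/r+\sigma}T=0.$$

Lemma 3 again gives a contradiction.

**The bound of Remark 1.** Let $r\sigma=2(d-1)$. For an admissible family, put $\nu=\sum_ju_j$ and $m=\sum_ju_jg_j$. Then $\nu=r+(1-m)/\sigma$, so

$$\nu^{d-1}(1+m)\le r^{d-1}e^{(1-m)/2}(1+m)\le2r^{d-1}.$$

By Hölder's inequality and $g_j\le(g_j+\sigma)/(1+\sigma)$,

$$\Gamma\le\sum_ju_jz_j^p\,\mathbb E\Big[X_j\Big(\sum_iu_iX_i\Big)^d\Big]\le\nu^{d-1}(1+m)\sum_ju_jg_jz_j^p\le\frac{2r^{d-1}}{1+\sigma}\,C.$$

This is (5) with $\rho=2r^{d-1}T/(1+\sigma)<2r^d$. □

*Proof of Theorem 2.* We first extend (5) to lower orders, showing that admissible families satisfy

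$$\Gamma_q\le\rho\,C_q/T\qquad(1\le q\le p).\tag{7}$$

Apply (5) to the item $(1,1,1)$, completed to volume $T$ by items with $g=z=0$. This gives $\rho\ge T/(1+\sigma)$, which implies (7) for $q=1$.

For $1<q<p$, write $1/q=1-\vartheta+\vartheta/p$ with $\vartheta\in(0,1)$. Set $Y=\sum_ju_jX_jz_j^q$ and $Z=(\sum_ju_jX_jz_j^{q/p})^p$. By the cases $1$ and $p$, both have mean at most $\rho C_q/T$. Hölder's inequality and the arithmetic–geometric mean inequality give

$$\Big(\sum_ju_jz_jX_j\Big)^q\le Y^{q(1-\vartheta)}Z^{q\vartheta/p}\le q(1-\vartheta)\,Y+\frac{q\vartheta}p\,Z.$$

The two coefficients sum to $1$, so (7) follows.

Now fix a link $e$. If $\sum_kx_{k,e}\le1$, put $h=0$ and $u_k=1$. Otherwise, choose by continuity $h\in[1,\sum_k\lambda_k]$ such that $u_k=\min(\lambda_k/h,1)$ satisfies $\sum_kx_{k,e}u_k=1$. In both cases put $z_k=\max(\lambda_k,h)$. Then $\lambda_k=u_kz_k$ and $\psi_{q,h}(\lambda_k)=u_kz_k^q+(q-1)h^qu_k$, so

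$$J_q(x_e,h)=\sum_kx_{k,e}u_kz_k^q.$$

Take the items $(g_{k,e},u_k,z_k)$ with $g_{k,e}>0$. By (4), their volume is at most $T$. Complete them to volume $T$ by items with $g=0$ and $z=h$. The family is admissible, and (4) together with $h\le z_k$ gives $C_q\le TJ_q(x_e,h)$. By (7),

$$\mathbb E_{\hat x}\,y_e^q\le\rho\,J_q(x_e,h)\qquad(1\le q\le p).$$

There is $c\in[1/(1+\eta),1]$ with $ch\in H$. Since $\psi_{q,ch}\ge c^q\psi_{q,h}$, we have $J_q(x_e,ch)\ge c^qJ_q(x_e,h)$. Multiplying by $a_{e,q-1}$ and summing over $q$ gives $\mathbb E_{\hat x}[y_e\ell_e(y_e)]\le(1+\varepsilon)\rho\,\Phi_e$. Sum over the links and apply Proposition 1. □

**Lemma 1 (Equalization).** *The full items of any family can be replaced by identical full items, with the same total volume and price $C$, without decreasing $\Gamma$.*

*Proof.* Consider two full items $(g_1,1,z_1)$ and $(g_2,1,z_2)$. Put

$$\bar g=\frac{g_1+g_2}2,\qquad w_i=\frac{g_i+\sigma}{2\bar g+2\sigma},\qquad\bar z^p=w_1z_1^p+w_2z_2^p.$$

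We may *average* them into two copies of $(\bar g,1,\bar z)$, or *merge* them into the single item $(2\bar g+\sigma,1,\bar z)$. Both operations preserve volume and price. We claim that at least one of them does not decrease $\Gamma$.

The claim is trivial if $\bar g\bar z=0$, so assume $\bar g>0$ and scale to $\bar z=1$. For $1\le a\le p$, let $W_a=(2^a-2)\bar g^2/\sigma$. The $a$-th moment is $2\bar g+\sigma W_a$ for the averaged pair, and $2\bar g+\sigma$ for the merged item. For the original pair it is

$$\mu_a=2\bar g+\sigma\alpha_a+g_1g_2\big[(z_1+z_2)^a-z_1^a-z_2^a\big],\qquad\text{where }\sigma\alpha_a=\sum_ig_i(z_i^a-1).$$

Let $U_a=w_1z_1^a+w_2z_2^a$ and $V_a=w_2z_1^a+w_1z_2^a$. Jensen's inequality gives $U_a\le1$, and direct expansion gives

$$\sigma\alpha_a=\sigma(1-V_a)-(2\bar g+\sigma)(1-U_a).$$

Hence $\alpha_a\le1-V_a\le1$, and $\min(U_a,V_a)\le1-\alpha_a^+$.

The bracket in $\mu_a$ vanishes for $a=1$. For $a\ge2$, convexity bounds it by

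$$(2^a-2)\Big(\frac{z_1+z_2}2\Big)^a\le\frac{2^a-2}4\,\big(z_1^{a/2}+z_2^{a/2}\big)^2.$$

Also $g_1g_2\le4w_1w_2\,\bar g^2$. By the Cauchy–Schwarz inequality, $w_1w_2(z_1^{a/2}+z_2^{a/2})^2\le\min(U_a,V_a)$. Combining these bounds,

$$(\mu_a-2\bar g)/\sigma\le\alpha_a^++W_a(1-\alpha_a^+)=W_a+\alpha_a^+(1-W_a).$$

Since $(z^a-1)/a$ is non-decreasing in $a$, so are $\alpha_a/a$ and $\alpha_a^+$. The sequence $W_a$ increases from $W_1=0$. Let $a_0\le p$ be the last index with $W_{a_0}\le1$, and put $\tau=\alpha_{a_0}^+\in[0,1]$. Then $\alpha_a^+(1-W_a)\le\tau(1-W_a)$ for every $a\le p$, and therefore

$$\mu_a\le(1-\tau)(2\bar g+\sigma W_a)+\tau(2\bar g+\sigma).$$

The number $\tau$ does not depend on $a$. So $\Gamma$ is at most a convex combination of its values after the two operations, which proves the claim.

Finally, since $\sigma>0$, the families of full items with a given volume and price form a finite union of compact sets. Among the maximizers of $\Gamma$, take one with the fewest items. Subject to this, minimize the sum of the squares of the individual volumes and prices. Merging two of its items must decrease $\Gamma$, so averaging them does not. Averaging two different items would decrease the sum of squares. Hence all its items are identical. □

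**Lemma 2 (Choice of the threshold).** *For $p,N\ge2$ there is a rational $\sigma>0$ such that every family of full items of volume at most $1+N\sigma$ satisfies*

$$\Gamma\le B_p(N)\,\frac C{1+N\sigma}.$$

*For fixed $p$, it is computable in time polynomial in $N$, and $\sigma=O(N^{-2})$.*

*Proof.* Let $s_i=i!\,S(p,i)$. For full items with $z=1$, we have $\Gamma=\sum_is_i\,e_i(g_1,g_2,\dots)$, where $e_i$ is the elementary symmetric polynomial. For $n$ such items with $g=m/n$, this equals

$$M(n,m)=\sum_{i=1}^ps_i\binom ni\Big(\frac mn\Big)^i.$$

Define $m_n>0$ by $M(n,m_n)=B_p(N)$, so that $m_N=1$. Put $\gamma_n=m_n/n$ and $\delta_n=m_{n-1}-m_n$. We show that

$$\delta_n>\delta_{n+1}>0\qquad(n\ge2).\tag{8}$$

Take $n-1$ items with parameter $g$ and one with parameter $\gamma$. With $A_l=\sum_is_{i+l}\binom{n-2}ig^i>0$ for $l=1,2$, we have

$$\partial_\gamma\Gamma=A_1+gA_2,\qquad\partial_g\Gamma=(n-1)(A_1+\gamma A_2).$$

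The equation $\Gamma=B_p(N)$ thus defines a decreasing function $g=\phi_n(\gamma)$ on $[0,\gamma_n]$, going from $\gamma_{n-1}$ to $\gamma_n$. Along this curve, $(n-1)g+\gamma$ goes from $m_{n-1}$ to $m_n$. Writing $\omega_n(g)=gA_2/A_1$, we obtain

$$\delta_n=\int_0^{\gamma_n}\frac{1-\gamma/g}{1/\omega_n(g)+\gamma/g}\,d\gamma,\qquad g=\phi_n(\gamma).\tag{9}$$

The function $\omega_n(g)$ is non-decreasing in $g$. Indeed, $\omega_n/(1+\omega_n)$ is the mean of $i/(n-1)$ under weights proportional to $s_{i+1}\binom{n-1}ig^i$.

It is also non-increasing in $n$. The ratio $A_2/A_1$ is the mean of $s_{i+2}/s_{i+1}$ under weights proportional to $s_{i+1}\binom{n-2}ig^i$, $0\le i<p$. This distribution increases with $n$ in the likelihood-ratio order. The polynomial $\sum_iS(p,i)x^i$ has only real roots [7], so Newton's inequalities show that $s_{i+2}/s_{i+1}$ is non-increasing in $i$.

For $\gamma\le\gamma_{n+1}$ we have $\phi_n(\gamma)\ge\gamma_n\ge\phi_{n+1}(\gamma)\ge\gamma$. On this range, the integrand of (9) for $n$ is therefore at least the integrand for $n+1$. It is positive on $[0,\gamma_n)$, and $\gamma_{n+1}<\gamma_n$. This proves (8).

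Choose a rational $\sigma\in[\delta_{N+1},\delta_N]$. By (8), $m_n\ge1+(N-n)\sigma$ for all $n\ge1$. By Lemma 1 it suffices to consider $n$ identical items, for which

$$\frac\Gamma C=\frac{M(n,m)}{m+n\sigma},\qquad m\le1+(N-n)\sigma.$$

This ratio is non-decreasing in $m$, because both $M(n,m)/m$ and $m/(m+n\sigma)$ are. At the largest allowed $m$ it is at most $B_p(N)/(1+N\sigma)$, as required.

Since $\partial_mM\ge1$, formula (1) gives $\sigma\le\delta_N\le B_p(N)-B_p(N-1)=O(N^{-2})$. For fixed $p$, the numbers $\delta_{N+1}$ and $\delta_N$ are distinct algebraic numbers of bounded degree and of height polynomial in $N$. Computing $m_{N-1}$ and $m_{N+1}$ to $O(\log N)$ bits by bisection therefore yields $\sigma$. □

**Lemma 3.** *Let $R_p\to R$ in $C^2$ on a neighborhood of a compact set $\Omega$, and let $x_0\in\Omega$. Suppose that $R<1$ on $\Omega\setminus\{x_0\}$, that the Hessian of $R$ at $x_0$ is negative definite, and that $R_p(x_0)=1$ and $\nabla R_p(x_0)=0$. Then $R_p\le1$ on $\Omega$ for large $p$.*

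*Proof.* On a fixed small open ball around $x_0$, the function $R_p$ is concave for large $p$, and hence at most $1$. On the rest of $\Omega$, the maximum of $R$ is below $1$, and uniform convergence concludes the proof. □
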